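# Deadlock and Convergence of the Robust to Early Termination Command Governor Under Limited Processor Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** ROTEC is a command governor that runs a primal–dual flow on a modified barrier function and can be interrupted at any time without violating the constraints. This paper asks whether it still reaches its reference when it is interrupted at every sample. We consider the continuous-time flow, a sufficiently large barrier parameter $\beta$, and stable linear plants whose steady-state admissible commands form a bounded polytope. For references that are eventually constant and interior to this polytope, we prove that ROTEC converges under every schedule with infinite total computing time if and only if every facet normal of the polytope is an eigenvector of the cost matrix. If this condition fails, a temporarily inadmissible reference can freeze the command forever, for every constant budget of at most $c/\beta$ per sample. Budgets of at least $K/\beta$ always give convergence, so the critical budget has order $1/\beta$. Moreover, adding processor time to a schedule can turn convergence into deadlock. A constant preconditioner removes the deadlock for interior references.

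## 1. Introduction

A control task on a shared processor must keep the plant safe, and it must eventually deliver the requested set-point. Hosseinzadeh, Sinopoli, Kolmanovsky and Baruah [1] designed ROTEC, a Command Governor (CG) that remains safe however little processor time it receives. They also require convergence to constant admissible references. Their convergence theorem concerns an uninterrupted flow within one sample, and the interrupted closed loop is examined by simulation with a scalar command. This paper studies that closed loop analytically.

### 1.1. Prior Work on Real-Time Scheduling

Graham [2] showed that additional resources can lengthen a schedule. Baruah and Burns [3] call a guarantee *sustainable* if it survives when conditions are better than assumed. For a task that can be interrupted, one would expect convergence to survive when the task is given more time. We show that this can fail for ROTEC.

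### 1.2. Prior Work on Command Governors With Inexact Optimization

With exact optimization, a CG reaches a constant admissible reference in finite time [4]. The closest result to ours is that of Garone and Kolmanovsky [5], who introduced the acceptance test used in ROTEC. They prove convergence under the hypothesis that the solver makes a fixed amount of progress whenever the plant is nearly at rest, and they give a safeguard step that enforces this hypothesis. ROTEC has no such step. Its progress depends on the budget and on multipliers inherited from earlier samples.

The flow of [1] is built on Polyak's modified barrier [6]. It has since been applied to model predictive control [7], and its discretization is studied in [8]. We know of no result that determines which schedules make the ROTEC loop converge.

### 1.3. Proposed Approach

An interrupted iterate can lie in the layer of width $1/\beta$ between a constraint and its tightened copy. In this layer the multiplier grows. If the resulting force increases the cost, the acceptance test restores the old command but keeps the new multiplier. This is a form of integrator windup, and we show that it can last forever.

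The positive results rest on one dissipation inequality. It modifies the standard quadratic Lyapunov function for primal–dual flows [9] by measuring the multipliers in the maximum norm, which the warm start of [1] does not increase.

### 1.4. Contribution

Under Assumption 1 below, and for sufficiently large $\beta$, we prove: 1) a deadlock theorem that applies to every plant (Theorem 1); 2) convergence for every cost matrix under budgets of order $1/\beta$ (Theorem 2); and 3) a necessary and sufficient condition for convergence to interior references under all schedules with infinite total time (Theorem 3 and Corollary 1). The last result allows budgets that tend to zero, and so requires no uniform progress of the kind assumed in [5].

### 1.5. Organization

Section 2 formulates the problem. Section 3 proves the deadlock theorem, and Section 4 proves the convergence theorems. Section 5 gives their consequences for design, and Section 6 concludes.

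### 1.6. Notation

We use $k$ for samples and $t$ for the time of the flow; $t=\sigma\eta$ in the notation of [1]. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_Q^2=x^\top Qx$. The smallest and largest eigenvalues of $Q$ are $q$ and $\bar q$.

## 2. Problem Formulation

### 2.1. Setting

The prestabilized plant is
$$z(k+1)=Az(k)+Bv(k),\qquad y(k)=Cz(k)+Dv(k),$$
with command $v\in\mathbb R^m$ and finitely many constraints $y_i\le\bar y_i$. Let $Z=(I-A)^{-1}B$, $H_{is}=C_i(I-A^s)Z+D_i$ and $H_{i\infty}=C_iZ+D_i$. The transient and steady-state *slacks* are
$$S_{is}=\bar y_i-C_iA^sz-H_{is}v\quad(0\le s\le s^*),\qquad S_{i\infty}=(1-\epsilon)\bar y_i-H_{i\infty}v .$$
We index all of them by $j=1,\dots,N$. The steady-state admissible set is $\mathcal V=\{v: S_{i\infty}(v)\ge0\ \forall i\}$.

**Assumption 1.** $A$ is Schur, $\bar y_i>0$, and $0<\epsilon<1$. The set $\mathcal V$ is bounded, and no two steady-state inequalities define the same half-space. The horizon $s^*$ is such that nonnegativity of all slacks implies the output constraints at every prediction time [10].

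Let $\tilde z(k)=z(k)-Zv(k-1)$. Then
$$\tilde z(k+1)=A\big[\tilde z(k)-Z(v(k)-v(k-1))\big],\tag{1}$$
and at sample $k$, for finite $s$,
$$S_{is}(v)=\epsilon\bar y_i+S_{i\infty}(v(k-1))-C_iA^s\tilde z(k)-H_{is}(v-v(k-1)).\tag{2}$$

### 2.2. Details of ROTEC

Let $Q=Q^\top>0$ and $F(v)=\frac12\|v-r\|_Q^2$, where $r=r(k)$ is the reference. At sample $k$ the scheduler grants a *budget* $\tau_k\ge0$. With $z(k)$ fixed, ROTEC runs
$$\dot{\hat v}=Q(r-\hat v)-\sum_j\frac{\hat\lambda_j}{S_j(\hat v)}H_j^\top,\qquad \dot{\hat\lambda}_j=\big[-\log(\beta S_j(\hat v))\big]^+_{\hat\lambda_j}\tag{3}$$
on $[0,\tau_k]$. Here $[x]^+_\lambda$ equals $x$ if $\lambda>0$ and $\max\{x,0\}$ if $\lambda=0$.

The initial command is $\hat v(0)=v_0:=v(k-1)$. The initial multiplier is the shift of $\lambda(k-1)$: entry $(i,s)$ receives entry $(i,s+1)$ for $s<s^*$, and entries $(i,s^*)$ and $(i,\infty)$ are kept. Thus $\|\hat\lambda(0)\|_\infty\le\|\lambda(k-1)\|_\infty$.

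The acceptance test of [1, 5] is equivalent to
$$\Phi(v):=(r-v)^\top Q(v-v_0)\ge0.\tag{4}$$
Following [1, Algorithm 1], $v(k)$ is the last point of the trajectory that satisfies (4), and $\lambda(k)=\hat\lambda(\tau_k)$. Since
$$F(v_0)-F(v)=\Phi(v)+\tfrac12\|v-v_0\|_Q^2,\tag{5}$$
the applied cost does not increase while the reference is constant.

An initial condition is *feasible* if all slacks at $(z(0),v(-1))$ are positive and $\lambda(-1)\ge0$. The Appendix shows that the loop is then well defined and that all slacks remain positive. The plant *starts at rest* if $\tilde z(0)=0$.

### 2.3. An Illustrative Example

Let $z(k+1)=\frac12z(k)+\frac12v(k)$ in $\mathbb R^2$, with $|z_i|\le1/(1-\epsilon)$, so that $\mathcal V=[-1,1]^2$. Let $Q=\begin{bmatrix}2&1\\1&2\end{bmatrix}$. The plant starts at rest near $p=(1,-\frac12)$. The operator requests the inadmissible point $(\frac53,-\frac56)$ for some time, and then the interior point $(\frac34,\frac12)$ forever. Theorem 1 shows that, for large $\beta$ and small constant budgets, the command never leaves a small neighborhood of $p$.

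### 2.4. Goal of This Paper

Suppose that $r(k)=r\in\operatorname{int}\mathcal V$ for all large $k$. We ask for which plants, cost matrices and schedules $v(k)\to r$. The natural guess is that $\sum_k\tau_k=\infty$ is always enough.

## 3. Deadlock

### 3.1. Dynamics Near a Facet

Let $p$ be in the relative interior of a facet of $\mathcal V$. Exactly one steady-state slack vanishes at $p$. Write it as $S(v)=a^\top(p-v)$, and let $\omega=\|a\|^2$. We consider two references,
$$r^\circ=p+Q^{-1}a,\qquad\text{and any } r\text{ with } a^\top Q(r-p)>0.\tag{6}$$
For the reference in force, let $u=Q(r(k)-\hat v)$. Choose a ball $U$ around $p$ and constants $G,\gamma>0$ such that, for both references,
$$\|u\|\le G,\qquad a^\top u\ge\gamma\qquad(\hat v\in U).$$

Suppose that the plant starts at rest with zero multipliers, and that all applied commands lie in $U$. By (1) and (2), if $U$ is small enough, every slack other than $S$ is bounded below on $U$ by a positive constant. For large $\beta$, the corresponding multipliers therefore remain zero.

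Let $\hat\lambda$ be the remaining multiplier, which the shift preserves. Put $\theta=\beta t$, $\phi=\beta S(\hat v)$, $\ell=\beta\hat\lambda$ and $\mu=\ell/\phi$. With a prime denoting $d/d\theta$, system (3) becomes, whenever $\ell>0$ or $\phi\le1$,
$$\beta\hat v'=u-\mu a,\qquad \phi'=\omega\mu-a^\top u,\qquad \ell'=-\log\phi.\tag{7}$$
The estimates below are derived while $\hat v\in U$. They keep $\hat v$ within $O(\beta^{-1/2})$ of $p$, so for large $\beta$ it never leaves $U$.

### 3.2. Properties

We first show that a large multiplier causes a whole sample to be rejected.

**Lemma 1.** *Let $\phi_*\in(0,\frac12]$, $\mu_0=G^2/\gamma$, and $\Theta=\max\{64\omega\mu_0^2,\,16\omega,\,4\log(1/\phi_*)\}$. Suppose that a sample with budget $h/\beta$ starts with $\phi\in[\phi_*,1]$ and with*
$$\ell(0)=\ell_0\ge\max\{4\mu_0,\ \Theta(h+h^3)\}.$$
*Then no point with $\theta>0$ is accepted. Throughout the sample, $\frac34\ell_0\le\ell\le\frac54\ell_0$ and*
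$$\beta\|\hat v-v_0\|\le Gh+2\|a\|\omega^{-1}\sqrt{1+4\omega\ell_0h}.$$
*If also $\omega\ell_0h\ge4$, then $\ell(h)<\ell_0$.*

*Proof.* Initially $\mu\ge4\mu_0$. Consider the maximal initial interval on which $\mu\ge2\mu_0$. Since $\gamma\le\|a\|G$, we have $\omega\mu_0\ge\|a\|G\ge a^\top u>0$. Hence
$$\tfrac12\omega\mu\le\phi'\le\omega\mu,\qquad\text{that is,}\qquad \omega\ell\le(\phi^2)'\le2\omega\ell .$$
Thus $\phi\ge\phi_*$, and $\ell\le\ell_0+h\log(1/\phi_*)\le\frac54\ell_0$. It follows that $\phi^2\le1+4\omega\ell_0h$. Using $\log(1+x)\le\sqrt x$, we obtain
$$\ell\ge\ell_0-\sqrt{\omega\ell_0h^3}\ge\tfrac34\ell_0 .$$
Consequently,
$$(2\mu_0\phi)^2\le4\mu_0^2+16\omega\mu_0^2\ell_0h\le\tfrac12\ell_0^2<\ell^2 .$$
So $\mu>2\mu_0$ strictly, and the interval is the whole sample. For $\theta>0$,
$$\beta\Phi(\hat v(\theta))=u(\theta)^\top\!\int_0^\theta(u-\mu a)\le G^2\theta-2\mu_0\gamma\theta<0 .$$
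The displacement bound follows from (7) and $\int_0^\theta\mu\le2\phi(\theta)/\omega$.

Finally, if $\omega\ell_0h\ge4$, then $\phi^2\ge\frac34\omega\ell_0\theta\ge3\theta/h$. Hence $\int_0^h\log\phi^2\ge h(\log3-1)>0$, and $\ell(h)<\ell_0$. ∎

The next theorem starts from a point that satisfies even the tightened constraints $S_j\ge1/\beta$ of [1].

**Theorem 1.** *Let $p,r^\circ,r$ be as in (6). Start at rest with $v(-1)=p-a/(\beta\omega)$ and $\lambda(-1)=0$. There are $c,\beta_0>0$ with the following properties.*

*(i) For every $h\in(0,c]$ there is $k_0$ such that the following holds for all $\beta\ge\beta_0$ and $\tau_k\equiv h/\beta$. If $r(k)=r^\circ$ for $k\le k_0$ and $r(k)\in\{r^\circ,r\}$ afterwards, then*
$$v(k)=v(k_0)\quad\forall k\ge k_0,\qquad \|v(k_0)-p\|_Q^2\le2/\beta .$$

*(ii) For every $\bar h\ge1$ there are $h\in(0,c]$, $k_0$, and a period $P>k_0$ such that, for all large $\beta$, this conclusion also holds when $\tau_k$ is raised to $\bar h/\beta$ at the positive multiples of $P$.*

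*Proof.* We take $h\le1$ throughout.

*Step 1: the command enters the layer.* Under $r^\circ$ we have $u=a-Q(\hat v-p)$. Consider the uninterrupted solution of (7) from $(\phi,\ell)=(1,0)$. Up to terms of order $1/\beta$, it solves
$$\phi'=\omega(\ell/\phi-1),\qquad \ell'=-\log\phi .$$
By continuity and Gronwall's inequality, there are constants $\theta_1,\ell_1>0$ and $\phi_1<1$ such that, for large $\beta$:

- on $[0,2\theta_1]$, $\phi$ decreases, $\phi\ge\frac12$, $\mu\le\frac12$, and $\|\hat v-p\|=O(1/\beta)$;
- on $[\theta_1,2\theta_1]$, $\phi\le\phi_1$ and $\ell\ge\ell_1$.

For $0\le\theta_0<\theta\le2\theta_1$,
$$\beta\,u(\theta)^\top(\hat v(\theta)-\hat v(\theta_0))\ge(\theta-\theta_0)\big(\omega/2-O(1/\beta)\big)>0 .$$
Hence every point is accepted, and the closed loop follows the uninterrupted solution. If $h\le\theta_1$, some sample ends in $[\theta_1,2\theta_1]$.

*Step 2: the multiplier winds up.* Up to an additive constant, the cost for $r^\circ$ is $S(v)+\frac12\|v-p\|_Q^2$. At the end of Step 1 this is at most $\phi_2/\beta$ for large $\beta$, where $\phi_2=(1+\phi_1)/2$. By (5), while the reference remains $r^\circ$,
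$$\beta S(v(k))\le\phi_2,\qquad \|v(k)-p\|_Q^2\le2/\beta .$$
Let $\phi_*=\min\{\frac12,\ \omega\ell_1/(2\|a\|G)\}$. If $\ell\ge\ell_1$ and $\phi\le\phi_*$, then $\phi'>0$. So $\phi\ge\phi_*$ persists as long as $\ell\ge\ell_1$.

With $\mu_0$ and $\Theta$ from Lemma 1, put $\ell_*=\max\{4\mu_0,2\Theta,4/\omega\}$, and fix $\Lambda\ge2\ell_*$. Consider a sample, under either reference, that starts with $\phi\in[\phi_*,\phi_2]$ and $\ell\in[\ell_1,\Lambda]$. While $\phi\le1$, the variable $\ell$ is nondecreasing and at most $2\Lambda$. Hence $\mu\le2\Lambda/\phi_*$, and $\phi'$ and $\beta\hat v'$ are bounded independently of $\beta$ and $h$.

Choose $h$ small enough, depending on $\Lambda$, that $\phi\le\phi_3:=(1+\phi_2)/2$ throughout such a sample and that $2\Lambda\le8/(\omega h)$. Each such sample then satisfies
$$\ell(h)\ge\ell(0)+h\log(1/\phi_3).\tag{8}$$
After a number of samples bounded independently of $\beta$, we reach $\ell\in(\Lambda,2\Lambda]$. Let $k_0$ bound the duration of Steps 1 and 2.

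*Step 3: the command stays frozen.* Suppose that a sample starts with $\phi\in[\phi_*,\phi_2]$ and
$$\ell_*\le\ell_0\le8/(\omega h).\tag{9}$$
Lemma 1 applies under either reference, so the command does not change. We check that (9) holds again at the end of the sample.

If $\ell_0\le\Lambda$, then $\ell$ increases by (8). Otherwise $\ell(h)\ge\frac34\Lambda\ge\ell_*$. This proves the lower bound. If $\omega\ell_0h\le4$, then $\ell(h)\le\frac54\ell_0\le8/(\omega h)$. Otherwise $\ell(h)<\ell_0$. This proves the upper bound.

Since $\omega\ell_0h\le8$, the virtual command moves by $O(1/\beta)$ uniformly in $h$. Taking $\Lambda=2\ell_*$ proves (i).

For (ii), take $\Lambda=2\max\{\ell_*,\Theta(\bar h+\bar h^3)\}$. By (8), a bounded number of short samples raises $\ell$ from $\ell_*$ above $\Lambda$. Further short samples keep it at least $\frac34\Lambda$. Thus, for large $P$, every long sample starts with $\ell_0\ge\frac34\Lambda$.

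Lemma 1 applies to this sample with $\bar h$ in place of $h$, and $\omega\ell_0\bar h\ge4$. So the sample is rejected and ends with $\ell_*\le\frac9{16}\Lambda\le\ell<\ell_0$, which restores (9). Its displacement is $O(1/\beta)$, with a constant depending on $h$ and $\bar h$. ∎

**Remark 1.** Restoring the multiplier together with the command after a rejection does not exclude deadlock. Move $r$ toward $p$ along their segment, and shrink $U$, until the constant $\mu_0$ computed for $r$ alone satisfies $4\mu_0\le\ell_1$. Switch to $r$ at the end of Step 1, before any rejection has occurred. For small $h$, Lemma 1 rejects the next sample, and every later sample repeats it.

## 4. Convergence

In this section $r(k)=r$ for all large $k$, and the initial condition is any feasible one. We write $\delta=1/\beta$, $L(t)=\|\hat\lambda(t)\|_\infty$, $L_0=L(0)$, and $\Delta(t)=\hat v(t)-v_0$. Let $v^*$ minimize $F$ over $\mathcal V$, and let $F^*=F(v^*)$.

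Constants, including those in $O(\cdot)$, depend only on the plant and its constraints, on $Q$ and $r$, and on a tolerance $\zeta$ introduced below. They do not depend on $\beta$, the schedule, or the initial condition.

### 4.1. A Dissipation Inequality

**Lemma 2.** *Let $\nu\ge N$. For almost every $t$, and for every $w$ with $\beta S_j(w)\ge e\nu$ for all $j$,*
$$(\hat v-w)^\top\dot{\hat v}+\nu L\dot L\le(r-\hat v)^\top Q(\hat v-w)-\nu L.\tag{10}$$

*Proof.* Put $x_j=S_j(w)/S_j(\hat v)>0$. Since $H_j(\hat v-w)=S_j(w)-S_j(\hat v)$,
$$(\hat v-w)^\top\dot{\hat v}=(r-\hat v)^\top Q(\hat v-w)-\sum_j\hat\lambda_j(x_j-1).$$
Let $\hat\lambda_n=L$. The sum is at least $Lx_n-NL$. For almost every $t$ we have $L\dot L=-L\log(\beta S_n(\hat v))$, and
$$-\log(\beta S_n(\hat v))=\log\frac{x_n}\nu-\log\frac{\beta S_n(w)}\nu\le\frac{x_n}\nu-2 .$$
Adding these bounds gives (10). ∎

### 4.2. Properties of Late Samples

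By (5), $\sum_k\|v(k)-v(k-1)\|_Q^2<\infty$. Hence the steps tend to zero, and $\tilde z(k)\to0$ by (1).

Call a sample *quiet* if $r(k)=r$ and $|C_iA^s\tilde z(k)|\le\epsilon\bar y_i/4$ for all $i$ and all $s\le s^*$. Every sufficiently late sample is quiet. By (2), there is a constant $\varrho>0$ such that, in a quiet sample,
$$\|v-v_0\|\le\varrho\ \Longrightarrow\ S_{is}(v)\ge\epsilon\bar y_i/2\quad(s\le s^*).\tag{11}$$
In a quiet sample, all slacks are also bounded above on $\mathcal V$ by a constant.

Let $d=\operatorname{diam}\mathcal V$ and $G=\max_{\mathcal V}\|\nabla F\|$. Fix $\alpha\in(0,1)$ with $\alpha\max\{d,G\}\le\varrho$ and $\alpha\bar q\le\frac12$.

Let $\mathcal P\subset\mathcal V$ be the set on which all slacks of the current sample are nonnegative. By (11), all slacks at $w^\circ=(1-\alpha)v_0$ are at least some constant $m_0>0$. For $x\in\mathcal P$ and large $\beta$, define
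$$x^\sharp=x+\frac{eN\delta}{m_0}(w^\circ-x).$$
Then $\|x^\sharp-x\|=O(\delta)$, and Lemma 2 applies with $w=x^\sharp$ and $\nu=N$. We write
$$E_w=\tfrac12\|\hat v-w\|^2+\tfrac N2L^2 .$$

With $w=\hat v(t_0)^\sharp$, inequality (10) gives $\dot E_w\le G\sqrt{2E_w}$. Therefore, for $t\ge t_0$,
$$\|\hat v(t)-\hat v(t_0)\|=O\big(\delta+L(t_0)+t-t_0\big).\tag{12}$$
Next, integrate (10) with $w=w^\circ$ and $\nu=m_0\beta/e$, divide by $\nu$, and use (12). For a constant $M_1\ge1$, this yields
$$\tfrac12L(t)^2+\int_{t_0}^tL\le\tfrac12L(t_0)^2+M_1\delta\big(\delta+L(t_0)+t-t_0\big).\tag{13}$$

The next lemma shows that a budget of order $\delta$ either reduces the multipliers or moves the command.

**Lemma 3.** *For every $\zeta>0$ there are $K,c_1,\beta_0>0$ with the following property. If $\beta\ge\beta_0$, and a quiet sample has $F(v_0)\ge F^*+\zeta$ and budget $\tau\ge K\delta$, then*
$$L(\tau)\le L_0-\delta\qquad\text{or}\qquad\|v(k)-v_0\|\ge c_1\delta .$$

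*Proof.* *Case 1: $L_0\ge8M_1\delta$.* Suppose that $L(\tau)>L_0-\delta$. Then $\frac12L(\tau)^2\ge\frac12L_0^2-\delta L_0$.

If $L\ge L_0/2$ on $[0,\tau]$, then (13) gives
$$\tfrac12\tau L_0\le\delta L_0+M_1\delta(\delta+L_0+\tau).$$
This implies $\tau\le4(2+M_1)\delta$, which is false if $K>4(2+M_1)$.

Otherwise, let $t_0$ be the last time at which $L=L_0/2$. Then $L\ge M_1\delta$ on $[t_0,\tau]$, and (13) gives
$$\tfrac12L_0^2-\delta L_0\le\tfrac18L_0^2+M_1\delta\big(\delta+\tfrac12L_0\big).$$
This implies $\frac38L_0\le(2+M_1/2)\delta$, which is also false. So the first alternative holds.

*Case 2: $L_0<8M_1\delta$.* We first show that the flow leaves $v_0$ and does not return. Let $v^\dagger$ minimize $F$ over $\mathcal P$. By (11), $v_0+\alpha(v^*-v_0)\in\mathcal P$. Convexity gives $F(v_0)-F(v^\dagger)\ge\alpha\zeta$, and hence
$$\|v_0-v^\dagger\|\ge R:=\alpha\zeta/G .$$
Optimality of $v^\dagger$ gives $(r-v)^\top Q(v-v^\dagger)\le-q\|v-v^\dagger\|^2$ on $\mathcal P$. With $w=(v^\dagger)^\sharp$, Lemma 2 therefore gives
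$$\dot E_w\le-q\|\hat v-w\|^2-NL+O(\delta).$$
For large $\beta$, the right-hand side is at most $-c_2$ whenever $E_w\ge R^2/4$, where $c_2>0$ is a constant. So $E_w(t)\le\max\{E_w(0)-c_2t,\ R^2/4\}$.

Now $2E_w(0)=\|v_0-w\|^2+O(\delta^2)$, and $\|v_0-w\|^2\ge\frac34R^2$ for large $\beta$. Thus, for $t\ge\delta$,
$$2d\|\Delta(t)\|\ge\|v_0-w\|^2-\|\hat v(t)-w\|^2\ge\min\{c_2t,\ R^2/4\}.$$
Consequently, there is a constant $c_1>0$ such that
$$\|\Delta(t)\|\ge c_1\min\{t,1\}\qquad(t\ge\delta).\tag{14}$$

We next find an accepted point with $t\ge\delta$. Take $w=v_0^\sharp$. Then $E_w(0)=O(\delta^2)$, and Lemma 2 gives $\dot E_w\le\Phi(\hat v)+O(\delta)$. If $K\ge1$ and $K\delta\le1$, then (14) implies
$$\int_0^{K\delta}\Phi\ge\tfrac14\|\Delta(K\delta)\|^2-O(K\delta^2)\ge\big(\tfrac14c_1^2K^2-O(K)\big)\delta^2 .$$
On the other hand, $|\Phi|\le G\|\Delta\|$, so (12) gives $\int_0^\delta\Phi=O(\delta^2)$. The constants here do not depend on $K$.

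Choose $K$ large, and then $\beta_0\ge K$. Then $\int_\delta^{K\delta}\Phi>0$, so the last accepted time is at least $\delta$. The second alternative follows from (14). ∎

The following lemma settles the final approach to an interior reference.

**Lemma 4.** *Let $r\in\operatorname{int}\mathcal V$. There are $\zeta,\beta_0>0$ with the following property. If $\beta\ge\beta_0$, $\sum_k\tau_k=\infty$, and $\lim_kF(v(k))\le\zeta$, then $v(k)\to r$. Moreover, $\|v(k)-r\|\le e^{-q\tau_k}\|v(k-1)-r\|$ for all large $k$.*

*Proof.* Let $\mathcal B\subset\operatorname{int}\mathcal V$ be a closed ball with center $r$ and radius $\rho\le\varrho/2$. Let $\zeta=q\rho^2/4$. All late samples are quiet and have $v_0\in\mathcal B$. By (11), their slacks are bounded below on $\mathcal B$ by a positive constant.

For large $\beta$ we may therefore apply Lemma 2 with $\nu=N$ and with $w$ equal to the projection of $\hat v(t)$ onto $\mathcal B$. Let $\chi=\operatorname{dist}(\hat v,\mathcal B)$ and $\Psi=\frac12\chi^2+\frac N2L^2$. Since $\hat v-w$ is a nonnegative multiple of $\hat v-r$,
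$$\dot\Psi\le-q\rho\chi-NL\le-c_3\sqrt{2\Psi},\qquad c_3=\min\{q\rho,\sqrt N\}.$$
As $\chi(0)=0$, this gives $L(t)\le\max\{L_0-c_3t/\sqrt N,\ 0\}$. The shift does not increase $L$, and $\sum_k\tau_k=\infty$. So the multipliers eventually vanish and remain zero.

From then on, $\hat v(t)=r+e^{-Qt}(v_0-r)$, and
$$\Phi(\hat v(t))=(v_0-r)^\top Qe^{-Qt}(I-e^{-Qt})(v_0-r)\ge0 .$$
Every terminal point is accepted, which proves the claim. ∎

### 4.3. Closed-Loop Convergence

The first result holds for every cost matrix.

**Theorem 2.** *For every $r\in\mathbb R^m$ and $\zeta>0$ there are $K,\beta_0>0$ with the following property. Let $\beta\ge\beta_0$. Suppose that every budget is either zero or at least $K/\beta$, and that infinitely many are nonzero. Then $\lim_kF(v(k))\le F^*+\zeta$. If $r\in\operatorname{int}\mathcal V$, then $K$ and $\beta_0$ can be chosen so that $v(k)\to r$.*

*Proof.* Take the constants of Lemma 3, and suppose that the limit exceeds $F^*+\zeta$. Since the steps tend to zero, the second alternative of Lemma 3 occurs only finitely often. Every late nonzero budget therefore lowers $L$ by $\delta$. Neither shifts nor zero budgets raise it. This contradicts $L\ge0$. For $r\in\operatorname{int}\mathcal V$, take $\zeta$ from Lemma 4 and apply that lemma. ∎

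The second result places no lower bound on individual budgets.

**Theorem 3.** *Suppose that every facet normal of $\mathcal V$ is an eigenvector of $Q$. For every $r\in\operatorname{int}\mathcal V$ there is $\beta_0$ such that $v(k)\to r$ whenever $\beta\ge\beta_0$ and $\sum_k\tau_k=\infty$.*

*Proof.* Take $\zeta$ from Lemma 4 and $K$ from Lemma 3. By Lemma 4, it suffices to exclude $\lim_kF(v(k))>\zeta$. Suppose that this inequality holds.

Consider a quiet sample with budget $\tau<K\delta$. Put $u_0=Q(r-v_0)$ and $w=v_0+\alpha u_0$. Then $\|u_0\|^2\ge2q\zeta$. For a facet with slack $S$ and normal $a$ satisfying $Qa=q_aa$,
$$S(w)=(1-\alpha q_a)S(v_0)+\alpha q_aS(r)\ge\alpha qS(r).$$
Thus $w$ lies in a fixed compact subset of $\operatorname{int}\mathcal V$. Together with (11), this bounds all slacks at $w$ below by a positive constant. So Lemma 2 applies at $w$ for any fixed $\nu\ge N$, once $\beta$ is large.

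We have
$$(r-\hat v)^\top Q(\hat v-w)=(u_0-Q\Delta)^\top(\Delta-\alpha u_0)\le-\alpha\|u_0\|^2+O(\|\Delta\|).$$
By (12), $\|\Delta\|=O(\delta+L_0)$. Since the slacks are bounded above, (3) gives $L_0\le L(t)+O(\delta\log\beta)$. Hence the right-hand side of (10) is at most
$$-2\alpha q\zeta+(M_2-\nu)L+O(\delta\log\beta),$$
where the constant $M_2$ does not depend on $\nu$. Choose $\nu=\max\{N,M_2\}$ and then $\beta$ large. Integrating (10) gives
$$\tfrac\nu2L(\tau)^2+\tfrac12\|\Delta(\tau)\|^2-\alpha u_0^\top\Delta(\tau)\le\tfrac\nu2L_0^2-\alpha q\zeta\tau .$$
Because $\alpha\bar q\le\frac12$,
$$\alpha u_0^\top\Delta-\tfrac12\|\Delta\|^2\le\alpha\big(u_0^\top\Delta-\|\Delta\|_Q^2\big)=\alpha\Phi(\hat v).$$
Furthermore, $\Phi(\hat v(\tau))\le F(v_0)-F(v(k))$. If the terminal point is accepted, this follows from (5). If it is rejected, the left side is negative and the right side is nonnegative.

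Therefore the nonnegative quantity
$$J_k=\tfrac\nu2\|\lambda(k)\|_\infty^2+\alpha F(v(k))$$
decreases by at least $\alpha q\zeta\tau_k$ in every late sample with $\tau_k<K\delta$. In every late sample with $\tau_k\ge K\delta$, the first alternative of Lemma 3 holds, so $J_k$ decreases by at least $\nu\delta^2/2$. There are thus finitely many long samples, and the short ones have finite total budget. This contradicts $\sum_k\tau_k=\infty$. ∎

**Remark 2.** The condition $\sum_k\tau_k=\infty$ cannot be dropped. Starting at rest near $r$ with zero multipliers gives $v(k)-r=e^{-Q(\tau_0+\dots+\tau_k)}(v(-1)-r)$.

## 5. Consequences for Design

### 5.1. An Exact Condition

**Corollary 1.** *Under Assumption 1, the following statements are equivalent.*

*(a) Every facet normal of $\mathcal V$ is an eigenvector of $Q$.*

*(b) For every $r\in\operatorname{int}\mathcal V$ and all sufficiently large $\beta$, we have $v(k)\to r$ for every feasible initial condition, every reference sequence eventually equal to $r$, and every schedule with $\sum_k\tau_k=\infty$.*

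*If (a) fails, there are $r\in\operatorname{int}\mathcal V$ and $c,K>0$ such that, for all large $\beta$, every constant budget in $(0,c/\beta]$ admits a deadlock away from $r$, while every constant budget in $[K/\beta,\infty)$ guarantees convergence to $r$.*

*Proof.* Theorem 3 shows that (a) implies (b). If a facet normal $a$ is not an eigenvector, then $a$ and $Qa$ are linearly independent. So there is $b$ with $a^\top b<0<a^\top Qb$. For $p$ in the relative interior of the facet and $b$ small, $r=p+b$ is interior and satisfies (6). Apply Theorems 1(i) and 2. ∎

Condition (a) holds for scalar commands, such as the one simulated in [1]. It also holds for a box with diagonal $Q$.

### 5.2. Impact of Additional Processor Time

**Corollary 2.** *Suppose that (a) fails. For all large $\beta$ there are an initial condition, a reference sequence eventually equal to an interior point $r$, and two schedules with $\tau_k\le\tau_k'$ for all $k$, such that ROTEC converges to $r$ under $\tau$ and is frozen away from $r$ under $\tau'$.*

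*Proof.* Take $r$ and $K$ from Corollary 1, and let $\bar h=\max\{K,1\}$. Let $\tau'$ be the schedule of Theorem 1(ii). Obtain $\tau$ by replacing its short budgets with zero. Theorem 2 applies to $\tau$. ∎

The added short samples wind up the multiplier, and the long samples are then rejected as well.

### 5.3. Preconditioning

**Corollary 3.** *If the right-hand side of the first equation in (3) is multiplied by $Q^{-1}$, then statement (b) holds for every plant satisfying Assumption 1 and every $Q>0$.*

*Proof.* In the coordinates $Q^{1/2}v$, the modified scheme is ROTEC with cost matrix $I$ and the same acceptance test. Apply Theorem 3. ∎

This change leaves the optimization problem unaltered, and the vectors $Q^{-1}H_j^\top$ can be computed offline.

**Remark 3.** Preconditioning does not remove the deadlock for inadmissible references. Let $m\ge2$, $Q=I$, and $r=p+a+b$ with $0\ne b\perp a$. Then (6) holds, and Theorem 1 freezes the command near $p$, which is not the best admissible command. Theorem 2 still applies to such references.

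**Remark 4.** Budgets of order $1/\beta$ are the natural ones for an explicit implementation. By (7), the flow linearized at an equilibrium on an active facet has eigenvalues of order $\beta$. A bounded number of stable explicit Euler steps therefore covers a flow time of order $1/\beta$. Our theorems, however, concern the continuous-time flow only.

## 6. Conclusion

Safety under early termination does not imply that ROTEC reaches its reference. For large $\beta$ and interior references, infinite total processor time always suffices exactly when the facet normals of the steady-state admissible set are eigenvectors of $Q$. Otherwise the critical budget per sample has order $1/\beta$, and additional time can destroy convergence. Preconditioning by $Q^{-1}$ restores convergence to interior references under every schedule with infinite total time.

We have not determined the best constants $c$ and $K$, or a bound on the settling time. Discretized flows, and a remedy for inadmissible references under arbitrary schedules, are left for future work.

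## Appendix

The safety part of the following lemma is the property asserted in [1, Theorem 2]. We include a proof that also covers starting points inside the layer $0<S_j<1/\beta$. It uses only monotonicity. The strong monotonicity stated in [1, Lemma 1] is not available, because the dual block of the symmetrized Jacobian is zero.

**Lemma.** *From any point with positive slacks and nonnegative multipliers, (3) has a unique Lipschitz solution on $[0,\infty)$, and its slacks remain positive. If all slacks are positive at $(z(k),v(k))$, they are positive at $(z(k+1),v(k))$.*

*Proof.* Let $g_j=-\log(\beta S_j)$, and let $\Omega$ be the set on which all slacks are positive. On $\Omega\times\mathbb R_+^N$ define
$$T(v,\lambda)=\Big(\nabla F(v)+\sum_j\lambda_j\nabla g_j(v),\ -g(v)+\mathcal N(\lambda)\Big),$$
where $\mathcal N$ is the normal cone of $\mathbb R^N_+$. This operator is monotone because $F+\lambda^\top g$ is convex in $v$ and linear in $\lambda$.

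For any $(\bar v,\bar\lambda)$, the function
$$\tfrac12\|v-\bar v\|^2+F(v)+\tfrac12\sum_j\max\{\bar\lambda_j+g_j(v),0\}^2$$
tends to infinity at the boundary of the bounded set $\Omega$. Its minimizer $v$, together with $\lambda_j=\max\{\bar\lambda_j+g_j(v),0\}$, satisfies $(\bar v,\bar\lambda)\in(I+T)(v,\lambda)$. So $I+T$ is surjective, and $T$ is maximal monotone.

For a maximal monotone $T$ and an initial point in its domain, $\dot\xi\in-T\xi$ has a unique global Lipschitz solution. This solution stays in the domain, and its right derivative is minus the least-norm element of $T\xi$ [11, Theorem 3.1]. That derivative is the right-hand side of (3).

For the second claim, holding the command turns slack $(i,s+1)$ into slack $(i,s)$ and leaves the steady-state slacks unchanged. Only the prediction at time $s^*+1$ remains to be checked. By Assumption 1, this linear function of $(z,v)$ is at most $\bar y_i$ wherever all slacks are nonnegative. A point with positive slacks is interior to that set, and $\bar y_i>0$, so the inequality is strict there. ∎
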